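# The Price of Strict Feasibility in Robust Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety-critical controller must satisfy its constraints exactly. Guarantees for robust constrained Markov decision processes (RCMDPs) usually tolerate a small violation, which is then removed by tightening the thresholds. This paper determines the cost of removing the violation, by tightening or by any other method, for stationary policies and $(s,a)$-rectangular $f$-divergence sets under Slater's condition. With one constraint and a second-moment condition, the optimal exponent of $1/\varepsilon$ in the sample complexity is $2\kappa$, where $\kappa$ is determined by the discount factor and the Rényi diameter of the uncertainty set. This exponent exceeds the non-robust value $2$ for every nondegenerate set and grows at least linearly with the horizon. For KL, $\chi^2$ and contamination sets, we identify the exact accuracy below which no number of samples suffices. With two constraints, no number of samples suffices for any nondegenerate divergence set, even on seven states with a uniform initial distribution.

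## 1 Introduction

Controllers are often designed from estimated models and deployed under limits that cannot be exceeded. For example, a battery controller may have to respect a degradation budget over a range of operating conditions. The RCMDP framework models such tasks by minimizing a worst-case cost subject to worst-case constraints.

Kitamura et al. (2025) study stationary policies that are within $\varepsilon$ of optimal and violate the constraints by at most $\varepsilon$. A footnote to their Definition 1 observes that the violation can be removed by lowering the thresholds by $\varepsilon$. It leaves open how much objective value is lost. In a non-robust constrained MDP (CMDP) with Slater slack $\xi$, the loss is linear in $\varepsilon/\xi$, and strict feasibility preserves the $\varepsilon^{-2}$ sample complexity (Vaswani et al., 2022).

The known obstructions for RCMDPs concern optimization. Strong duality can fail (Ma et al., 2025), and planning is NP-hard (Kitamura et al., 2026). The global convergence theorem of Kitamura et al. (2025) has been withdrawn in an erratum, and we do not use it. These results leave open whether a perfect planner with an accurate model would suffice:

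> *How accurately must an RCMDP be known to find a near-optimal policy that is exactly feasible?*

We answer this question with three contributions.

**Lower bounds (Section 3).** We associate an exponent $\kappa\in(1,\infty]$ and an accuracy floor $\varepsilon_0\ge0$ with each uncertainty model. With one constraint, no learner has sample complexity $\mathrm{poly}(S,A)\,\varepsilon^{-\nu}$ with $\nu<2\kappa$, and no finite budget achieves $\varepsilon<\varepsilon_0$. With two constraints, every nondegenerate divergence ball has a positive floor.

**Sensitivity of the optimal return (Section 4).** With one constraint, the optimal return is Hölder continuous in the threshold with the sharp exponent $1/\kappa$. The main tool is a fixed-point argument that mixes two policies in the worst-case environment of the resulting policy.

**A matching learner (Section 5).** Tightening by a margin of order $\varepsilon^\kappa$ attains the optimal exponent, and suitable margins attain every accuracy above $\varepsilon_0$. We also determine the exponent of the dependence on initial-state coverage. Kitamura et al. (2025) ask whether coverage can be dropped in RCMDPs. For strict feasibility at the rate $\varepsilon^{-2}$, it cannot.

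| Setting | Violation $\varepsilon$ allowed | No violation allowed |
|---|---|---|
| CMDP (Vaswani et al., 2022) | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| RCMDP, one constraint, $\kappa<\infty$ | $\varepsilon^{-2}$ | $\varepsilon^{-2\kappa}$ |
| RCMDP, one constraint, $\varepsilon_0>0$ | $\varepsilon^{-2}$ | infinite below $\varepsilon_0$, finite above |
| RCMDP, one constraint, $\mu\ge\mu_{\min}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}\mu_{\min}^{-2(1-1/\kappa)}$ |
| RCMDP, two constraints, uniform $\mu$ | $\varepsilon^{-2}$ | infinite below $\gamma H/14$ |

*Table 1: Sample complexity, omitting logarithms and other parameters. RCMDP upper bounds use Assumption 3. The exponents in the last column are optimal.*

Related work is discussed in Appendix A, and limitations in Section 7.

## 2 Preliminary

### 2.1 Robust Constrained Markov Decision Process

An RCMDP has $S$ states, $A$ actions, a discount factor $\gamma\in(0,1)$, an initial distribution $\mu$, costs $c_0,\dots,c_N$ with values in $[0,1]$, thresholds $b=(b_1,\dots,b_N)$, and a compact set $\mathcal U$ of transition kernels. Write $H=(1-\gamma)^{-1}$, and let $\Pi$ be the set of stationary randomized policies. Define

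$$
d^\pi_P(s)=\frac1H\sum_{t\ge0}\gamma^t\Pr{}^\pi_P(s_t=s),\qquad
J_{n,P}(\pi)=\mathbb E^\pi_P\sum_{t\ge0}\gamma^tc_n(s_t,a_t),\qquad
J_n(\pi)=\max_{P\in\mathcal U}J_{n,P}(\pi).
$$

A policy is *feasible* if $J_n(\pi)\le b_n$ for all $n\ge1$. Let $J^\star(b)$ be the minimum of $J_0$ over feasible policies in $\Pi$. The price of a margin $\delta$ is

$$
\operatorname{Price}(\delta)=J^\star(b-\delta\mathbf 1)-J^\star(b).
$$

**Assumption 1 (Slater slack $\xi$).** Some policy satisfies $J_n(\pi)\le b_n-\xi$ for all $n\ge1$, where $\xi>0$.

### 2.2 Uncertainty Sets

Fix a convex, lower semicontinuous $f:[0,\infty)\to[0,\infty]$ with $f(1)=0$, and a radius $\rho>0$. For a distribution $q$ on a finite set, let

$$
B(q)=\Big\{p\ll q:\ \sum_{i:q_i>0}q_if(p_i/q_i)\le\rho\Big\}.
$$

This set of distributions is compact and convex. It is a singleton when $q$ is deterministic. We take $\mathcal U=\times_{s,a}B(P^\circ(\cdot\mid s,a))$ for a nominal kernel $P^\circ$.

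All nominal rows must be *admissible*, meaning that their nonzero entries are at least a fixed $q_{\min}\in[0,1/3]$. The choice $q_{\min}=0$ imposes no restriction.

For $q\in[0,1]$, let $\underline p(q)$ be the smallest first coordinate in $B((q,1-q))$. We assume throughout that the ball around a fair coin is neither a point nor the whole simplex.

**Assumption 2 (Nondegeneracy).** $p_0:=\underline p(1/2)\in(0,1/2)$.

**Definition 1 (Exponent and floor).** In the following suprema, $q$ ranges over admissible distributions on finite sets, $p,p'$ range over $B(q)$, and $E$ ranges over sets of outcomes. For $r>1$ and $K\ge1$, let

$$
M(r)=\sup\sum_i(p_i')^rp_i^{1-r},\qquad
\omega_K=\sup\{p'(E):p(E)\le1/K\}.
$$

A summand is $0$ if $p_i'=0$, and is $\infty$ if $p_i=0<p_i'$. Put $\omega=\lim_{K\to\infty}\omega_K$ and

$$
r^\star=\sup\big(\{1\}\cup\{r>1:\gamma M(r)\le1\}\big),\qquad
\kappa=\frac{r^\star}{r^\star-1},\qquad
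\varepsilon_0=\frac{\gamma\omega H}{1-\gamma+\gamma\omega}.
$$

When $r^\star=1$, we set $\kappa=\infty$ and $1/\kappa=0$.

Jensen's inequality gives $M(r)\ge\exp((r-1)\mathrm{KL}(p'\|p))$. Since $\ln(1/\gamma)\le1/(H-1)$,

$$
\kappa\ \ge\ 1+(H-1)\sup\mathrm{KL}(p'\|p)\ >\ 1. \tag{1}
$$

### 2.3 Learning with Strict Feasibility

A learner knows everything except $P^\circ$. It adaptively chooses at most $m$ state-action pairs, observes one nominal transition from each, and returns a policy in $\Pi$. Its computation is unrestricted.

**Definition 2.** The learner *succeeds at accuracy $\varepsilon$* if, with probability at least $3/4$, its output $\pi$ is feasible and $J_0(\pi)\le J^\star(b)+\varepsilon$.

Constants in asymptotic notation may depend on $\gamma,f,\rho,q_{\min}$ and on the exponent $\kappa'$ below. The notation $\widetilde O$ also hides logarithms.

## 3 Challenges of Constraint Tightening

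In a CMDP, mixing the occupancy measures of an optimal policy and a Slater policy gives $\operatorname{Price}(\delta)\le H\delta/\xi$. This section describes two ways in which robustness defeats that argument. The proofs are in Appendix C.

**(i) Conflicting visitation.** The objective and the constraint have different worst-case environments. These may visit the same state with very different probabilities.

**Example 1.** At an absorbing state $z$, a cautious action lowers the constraint cost and raises the objective cost. The state can be reached through an uncontrolled network, with discounted probability between $x$ and $y$ depending on the environment. It can also be reached deliberately from a state $u$, but this helps the constraint only if the policy is usually cautious at $z$.

The deliberate route supplies the Slater slack. A small amount of caution makes no use of that route, and it helps the constraint only in proportion to $x$. A margin of order $xH$ therefore forces substantial caution, at an objective cost of order $yH$. We construct small networks with $y\approx x^{1/\kappa}$.

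**Theorem 1 (Exponent lower bound).** Fix $1<\kappa'<\kappa$ and $0<\xi\le\gamma H/100$. All instances below have $N=1$, $A=2$ and slack $\xi$.

1. For every sufficiently small $\varepsilon$, there are two instances with $S=O(\log(1/\varepsilon))$ such that succeeding on both requires
$$m=\Omega\big(\xi^{-2}\varepsilon^{-2\kappa'}\big).$$
2. For every sufficiently small $\delta/\xi$, some instance has $\operatorname{Price}(\delta)=\Omega((\delta/\xi)^{1/\kappa'})$.
3. For sufficiently small $\mu_{\min}$ and $\varepsilon\mu_{\min}^{-1/\kappa'}$, there are two instances with $\mu\ge\mu_{\min}$ and $S=O(\log(1/\mu_{\min}))$ such that succeeding on both requires
$$m=\Omega\big(\xi^{-2}\varepsilon^{-2}\mu_{\min}^{-2(1-1/\kappa')}\big/\log^2(1/\mu_{\min})\big).$$

When $\omega>0$, one environment can suppress a transition that another retains. The loss then persists as the margin vanishes.

**Theorem 2 (Accuracy floor).** For every $0<\varepsilon<\varepsilon_0$, there is $\xi>0$ such that no learner with a finite budget succeeds on all instances with $N=1$, $S=7$, $A=2$ and slack $\xi$.

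**(ii) Conflicting constraints.** With two constraints, the optimum can lie in a component of the feasible set that disappears under any tightening. Full coverage does not prevent this.

**Theorem 3 (Two constraints).** Let $\xi=\gamma^2(1-2p_0)H/672$ and $\varepsilon<\gamma H/14$. No learner with a finite budget succeeds on all instances with $N=2$, $S=7$, $A=2$, uniform $\mu$ and slack $\xi$. One such instance has $\operatorname{Price}(\delta)\ge\gamma H/14$ for every $\delta\in(0,\xi]$.

**Remark 1 (Robust policy evaluators).** Each hard pair differs by $O(h)$ in the transitions of one uncontrolled three-state component. Its returns and corresponding policy gradients differ by $O(H^2h)$, so evaluators with errors of that order can answer identically on both instances. Theorem 1(1) uses $h=\Theta(\xi\varepsilon^{\kappa'})$. In the oracle model of Kitamura et al. (2025), errors of order $\varepsilon^{\kappa'}$ therefore prevent success regardless of the number of queries. In Theorems 2 and 3, every positive error level does.

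## 4 Sensitivity of the Optimal Return

We now show that Example 1 captures the worst case for one constraint. The proofs are in Appendix D.

For policies $\pi,\pi'$ and weights $\eta\in[0,1]^S$, write

$$
\pi_\eta(s,\cdot)=(1-\eta(s))\pi(s,\cdot)+\eta(s)\pi'(s,\cdot).
$$

Weights that mix occupancy measures in one environment need not mix them in another. It suffices, however, to mix them in an environment that is worst-case for $\pi_\eta$ itself. Such an environment always exists.

**Lemma 1 (Robust mixing).** Let $\mathcal U$ be $(s,a)$-rectangular with compact convex factors. For all $\pi,\pi'\in\Pi$ and $\theta\in[0,1]$, there are $\eta\in[0,1]^S$ and $P\in\mathcal U$ such that

$$
J_1(\pi_\eta)\le(1-\theta)J_1(\pi)+\theta J_1(\pi'),\qquad
d^{\pi_\eta}_P(s)\,\eta(s)=\theta\,d^{\pi'}_P(s)\quad\text{for all }s.
$$

The second identity says that $\pi_\eta$ rarely departs from $\pi$ under $P$. The next lemma transfers this to the objective's worst-case environment.

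**Lemma 2 (Change of environment).** Run a fixed policy, possibly together with coins whose biases depend on the current state. Let $\tau$ be a stopping time, with $\gamma^\infty=0$. For $P,P'\in\mathcal U$, put $x=\mathbb E_P\gamma^\tau$ and $y=\mathbb E_{P'}\gamma^\tau$.

1. If $\kappa<\infty$, then $y\le x^{1/\kappa}$.
2. For all $K\ge1$ and $T\in\mathbb N$,
$$y\le\frac{\gamma\omega_K}{1-\gamma+\gamma\omega_K}+\gamma^T+K^Tx.$$

**Theorem 4 (Price of a margin).** Let $N=1$, let Assumption 1 hold, and let $0<\delta\le\xi$.

1. $\operatorname{Price}(\delta)\le H(H\delta/\xi)^{1/\kappa}$.
2. $\operatorname{Price}(\delta)\le\varepsilon_0+o(1)$ as $\delta/\xi\to0$, uniformly over instances of all sizes.
3. If $\mu\ge\mu_{\min}>0$, then $\operatorname{Price}(\delta)\le H^3\mu_{\min}^{-(1-1/\kappa)}\,\delta/\xi$.

## 5 A Learner with the Optimal Exponent

To turn Theorem 4 into a sample bound, we must estimate robust returns. The following condition gives the usual square-root rate.

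**Assumption 3 (Second moment).** $\bar\chi:=\sup\{\chi^2(p\|q):q\text{ admissible},\ p\in B(q)\}<\infty$.

It holds for $\chi^2$ balls, for bounded likelihood ratios, and for every $f$ when $q_{\min}>0$.

**Lemma 3 (Estimation).** For $e\in(0,H]$, one can construct from samples a model whose robust returns satisfy, with probability at least $3/4$,

$$
|\widehat J_n(\pi)-J_n(\pi)|\le e\qquad\text{for all }n,\pi.
$$

Under Assumption 3, $\widetilde O(S^2Ae^{-2})$ samples suffice. If instead $f(t)/t\to\infty$, a finite budget independent of $P^\circ$ suffices.

**Algorithm 1 (Tightening with margin $\delta\le\xi$).**

1. Estimate the model by Lemma 3 with $e=\delta/3$.
2. In the estimated model, replace $b_1$ by $b_1-2e$.
3. Return any policy whose suboptimality and violation in that problem are at most $e$.

**Theorem 5 (Upper bounds).** Let $N=1$, let Assumption 1 hold, and let $0<\varepsilon\le H$.

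1. Under Assumption 3, if $\kappa<\infty$, Algorithm 1 with $\delta=\frac{\xi}{H}\big(\frac{\varepsilon}{2H}\big)^\kappa$ succeeds with
$$m=\widetilde O\big(S^2A\,\xi^{-2}\varepsilon^{-2\kappa}\big).$$
2. Suppose Assumption 3 holds or $f(t)/t\to\infty$. If $\varepsilon>\varepsilon_0$, Algorithm 1 succeeds with a margin and a finite budget independent of $P^\circ$.
3. Under Assumption 3, if $\mu\ge\mu_{\min}>0$, Algorithm 1 with $\delta=\xi\varepsilon\mu_{\min}^{1-1/\kappa}/(2H^3)$ succeeds with
$$m=\widetilde O\big(S^2A\,\xi^{-2}\varepsilon^{-2}\mu_{\min}^{-2(1-1/\kappa)}\big).$$

The instances of Theorem 1 have logarithmically many states, so a polynomial factor in $S$ cannot compensate for a smaller exponent. This gives our main conclusion.

**Corollary 1 (Optimal exponent).** Suppose Assumptions 2 and 3 hold, and fix $0<\xi\le\gamma H/100$. Consider the exponents $\nu$ for which $\mathrm{poly}(S,A)\,\varepsilon^{-\nu}$ samples suffice, for all $\varepsilon\in(0,1]$, on all one-constraint RCMDPs with slack $\xi$. Their infimum is exactly $2\kappa$. If $\kappa=\infty$, no such exponent exists.

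**Remark 2 (Relaxations).** Both exact feasibility and stationarity matter. Under Assumption 3, relaxing either restores the rate $\varepsilon^{-2}$ for every $N$, by the standard CMDP argument.

A policy minimizing $\widehat J_0$ subject to $\widehat J_n\le b_n+e$ has suboptimality and violation at most $2e$. For $e\le\xi/2$, toss one coin at the start and, with probability $2e/\xi$, follow a policy satisfying $\widehat J_n\le b_n-\xi+e$ instead. The result is feasible and has suboptimality at most $2e+2eH/\xi$. It is not stationary, because it remembers the coin.

## 6 Examples

**Likelihood-ratio sets.** Let $B(q)=\{p:\Lambda^{-1}q\le p\le\Lambda q\}$ with $\Lambda>1$ and $q_{\min}=0$. Appendix D.5 shows that

$$
r^\star=\frac12+\frac1{2\ln\Lambda}\operatorname{arcosh}\!\left(\frac12\Big(\frac{1+\Lambda}{\gamma}-1+\frac1\Lambda\Big)\right). \tag{2}
$$

The optimal exponents $2\kappa$, rounded to one decimal, are:

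| | $\Lambda=1.05$ | $\Lambda=1.2$ | $\Lambda=2$ |
|---|---|---|---|
| $\gamma=0.9$ | 2.5 | 4.2 | 16.5 |
| $\gamma=0.99$ | 3.9 | 15.8 | 141.5 |

**KL sets.** Take $f(t)=t\ln t-t+1$ and $\rho<\ln2$. If $q_{\min}>1-e^{-\rho}$, every $p\in B(q)$ is at least $\underline p(q_{\min})>0$ on the support of $q$. Likelihood ratios are then bounded, so $\kappa<\infty$.

If $q_{\min}\le1-e^{-\rho}$, the ball around $(1-e^{-\rho},e^{-\rho})$ contains $(0,1)$, so $\varepsilon_0>0$. For $\rho=0.01$, this ball also contains $(0.026,0.974)$. With $\gamma=0.99$, the floor exceeds $0.72H$, although all returns lie in $[0,H]$.

**Other sets.** For $\chi^2$ balls with $\rho<1$ and $q_{\min}\le\rho/(1+\rho)$, the same reasoning gives $\omega\ge\rho/(1+\rho)$. The $R$-contamination set does not preserve supports, but Theorems 2 and 5(2) still hold with $\omega=R$ (Appendix D.5).

## 7 Conclusion and Limitations

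For stationary policies, robustness changes the statistical cost of exact feasibility. With one constraint, the optimal exponent is $2\kappa$, the accuracy floor is $\varepsilon_0$, and tightening with the right margin matches both. With two constraints, Slater's condition and full coverage together do not guarantee learnability.

**Limitations and future work.** Algorithm 1 calls an RCMDP planner, so our upper bounds are statistical and give no polynomial running time. We have not optimized their dependence on $S$ and $A$, or the constants depending on $H$. The lower bounds use carefully chosen thresholds. Since $J^\star$ is monotone and bounded, the price averaged over an interval of thresholds is $O(\delta)$. Instance-dependent rates, and the exact exponent without Assumption 3, remain open.

## Appendix A. Additional Related Work

**Constrained MDPs.** The closest statistical result is due to Vaswani et al. (2022). They prove rates of $\widetilde\Theta(SAH^3\varepsilon^{-2})$ with relaxed feasibility and $\widetilde\Theta(SAH^5\xi^{-2}\varepsilon^{-2})$ with strict feasibility. Liu et al. (2026) obtain corresponding online bounds. The algorithm of Vaswani et al. returns a mixture, but the exponent $2$ also holds for stationary output: without uncertainty, Lemma 2 has $y=x$, and our upper bound applies with $\kappa=1$.

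**Robust constrained MDPs.** Ma et al. (2025) exhibit a duality gap. The optimal return in their example is a smooth function of the threshold, so it does not obstruct tightening. Kitamura et al. (2026) prove computational hardness, whereas our lower bounds allow unlimited computation. Ganguly et al. (2025) study exact feasibility assuming that an optimal policy itself has slack, which makes the price of a small margin zero. Ganguly and Ghosh (2025) use an augmented state and allow violation $\varepsilon$. We know of no earlier sharp sensitivity bound or optimal strict-feasibility exponent for RCMDPs.

**Techniques.** Lemma 1 combines classical occupancy-measure mixing (Altman, 1999) with a fixed-point argument of the kind used for stochastic games (Fink, 1964). Lemma 2(1) is a discounted stopping-time form of the probability-preservation inequality for Rényi divergence (see Mironov, 2017). The condition defining $r^\star$ is analogous to the Cramér condition for power-law tails (Kesten, 1973). Our lower bounds use the method of types and Le Cam's two-point method. Making feasibility depend on a small unknown perturbation is standard in CMDP lower bounds (Vaswani et al., 2022).

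## Appendix B. Useful Lemmas

**Lemma 4 (Iyengar, 2005; Nilim and El Ghaoui, 2005).** For compact $\mathcal U=\times_{s,a}\mathcal U_{s,a}$, the statewise worst-case value $V^\pi$ of a cost $c$ is the unique solution of

$$
V(s)=\sum_a\pi(s,a)\Big(c(s,a)+\gamma\max_{p\in\mathcal U_{s,a}}\langle p,V\rangle\Big).
$$

Any kernel whose rows attain these maxima is worst-case from every state.

**Lemma 5 (Kakutani, 1941).** A set-valued map from a nonempty compact convex subset of $\mathbb R^d$ to itself has a fixed point if its graph is closed and its values are nonempty and convex.

**Lemma 6 (Cover and Thomas, 2006, Theorem 11.2.1).** The empirical distribution $\tilde q$ of $m_0$ independent samples from $q$ on $S$ outcomes satisfies

$$
\Pr(\mathrm{KL}(\tilde q\|q)>u)\le(m_0+1)^S\exp(-m_0u).
$$

## Appendix C. Proofs of the Lower Bounds

### C.1 A Two-Point Argument

Every hard pair $\mathcal M^+,\mathcal M^-$ contains a *coin*: a state $o$ leading to two absorbing states $o_+,o_-$. Under either action, its nominal row is $(\frac12,\frac12)$ in $\mathcal M^+$ and $(\frac{1-h}2,\frac{1+h}2)$ in $\mathcal M^-$, where $0<h\le1/4$. Both rows are admissible. The instances are otherwise identical.

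By joint convexity of $f$-divergence, $\underline p$ is convex, with $\underline p(0)=0$ and $\underline p(1)=1$. Hence

$$
\underline p\big(\tfrac{1-h}2\big)\le(1-h)p_0,\qquad
p_0\le\tfrac1{1+h}\,\underline p\big(\tfrac{1-h}2\big)+\tfrac h{1+h}.
$$

The shift $\Delta_h=p_0-\underline p(\frac{1-h}2)$ therefore satisfies

$$
p_0h\le\Delta_h\le h. \tag{3}
$$

The pair has *gap* $\Gamma$ if every policy feasible in $\mathcal M^-$ has $J_0\ge J^\star(b)+\Gamma$ in $\mathcal M^+$.

**Lemma 7.** If $\varepsilon<\Gamma$, succeeding on both instances requires $m\ge1/(2h^2)$.

*Proof.* The event that the output is feasible in $\mathcal M^-$ has probability at least $3/4$ under $\mathcal M^-$ and at most $1/4$ under $\mathcal M^+$. The transcript laws thus have total variation distance at least $1/2$.

A sample at $o$ contributes KL divergence at most its $\chi^2$ divergence from the fair coin, which is $h^2$. Other samples contribute zero. The chain rule and Pinsker's inequality give $1/4\le mh^2/2$. ∎

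### C.2 From Networks to Hard Pairs

A *network* consists of a finite state set $Z$, admissible action-independent nominal rows on $Z$, a start distribution $\nu$, and an absorbing target $z$. Let $T_z$ be the hitting time of $z$, and set

$$
x=\min_P\mathbb E_{\nu,P}\gamma^{T_z},\qquad y=\max_P\mathbb E_{\nu,P}\gamma^{T_z}.
$$

Since each ball is convex, these numbers do not depend on the policy.

**Lemma 8.** Take a network and parameters

$$
0<\lambda\le\tfrac1{10},\qquad 0<\beta\le1,\qquad
0<\xi\le\lambda^2\gamma H,\qquad 0<\bar x\le\lambda^2\gamma p_0,
$$

with $x\le\bar x$. There is a pair with $N=1$, $A=2$, $|Z|+5$ states and slack $\xi$ such that

$$
h=\frac{\beta\xi\bar x}{\lambda^3\gamma^2p_0H},\qquad
\Gamma=(1-7\lambda)\beta yH.
$$

Its initial distribution is $(1-5\lambda)\nu$ on $Z$ and $\lambda$ on each added state.

*Proof.* Put $\alpha=\xi/(\lambda^2\gamma H)\le1$. Then $h=\beta\alpha\bar x/(\lambda\gamma p_0)\le\lambda\alpha$.

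Add the coin, a state $u$, and an absorbing state $v$. At $u$, action $a_0$ leads to $v$ and action $a_1$ leads to $z$. Set $c_0(z,a_1)=1$, with $c_0=0$ elsewhere. Set $c_1=1-g$, where

$$
g(z,a_1)=\alpha,\qquad g(v,\cdot)=\alpha(1-2\lambda),\qquad g(o_+,\cdot)=1,
$$

and $g=0$ elsewhere.

The returns depend only on $\eta=\pi(z,a_1)$ and $\sigma=\pi(u,a_1)$. Let $b_1$ be the constraint return of $\eta=\sigma=0$ in $\mathcal M^+$. By rectangularity, the adversary optimizes the network and the coin separately, so

$$
J_0(\pi)=H\eta\big((1-5\lambda)y+\lambda\gamma\sigma\big),
$$

$$
\frac{b_1-J_1(\pi)}H=(1-5\lambda)\alpha x\eta+\lambda\gamma\alpha\sigma(\eta-1+2\lambda)-\lambda\gamma\Delta_h\mathbf 1\{\mathcal M^-\}. \tag{4}
$$

At $\eta=\sigma=1$, the right side of (4) is at least $2\lambda^2\gamma\alpha-\lambda\gamma h\ge\xi/H$. Both instances therefore have slack $\xi$. Also, $J^\star(b)=0$ in $\mathcal M^+$.

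Suppose $\eta<\beta(1-2\lambda)$. The first term in (4) is less than $\beta\alpha\bar x$, and the second is nonpositive. By (3), $\lambda\gamma\Delta_h\ge\beta\alpha\bar x$. The policy is thus infeasible in $\mathcal M^-$.

Every policy feasible in $\mathcal M^-$ consequently has $J_0\ge(1-2\lambda)(1-5\lambda)\beta yH\ge\Gamma$. ∎

**Lemma 9.** For $1<\kappa'<\kappa$, there is $c>0$ such that every $\bar x\in(0,1/2]$ admits a network with

$$
|Z|=O(\log(1/\bar x)),\qquad x\le\bar x,\qquad y\ge c\,\bar x^{1/\kappa'}.
$$

*Proof.* Let $r=\kappa'/(\kappa'-1)>r^\star$. There are an admissible $q$ with $I$ positive entries and $p,p'\in B(q)$ such that

$$
\Sigma:=\gamma\sum_i(p_i')^rp_i^{1-r}>1.
$$

If $p_i=0<p_i'$ for some $i$, use one start state whose row $q$ leads to $I$ absorbing states, and let the $i$th be the target. Then $x=0$ and $y\ge\gamma p_i'$, which suffices.

Otherwise $\Sigma$ is finite. Fix $T\ge1$ with $\Sigma^T\ge(T+1)^I$. For a count vector $k\in\mathbb Z_{\ge0}^I$ with sum $T$, put

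$$
x_k=\gamma^T\binom Tk\prod_ip_i^{k_i},\qquad
y_k=\gamma^T\binom Tk\prod_i(p_i')^{k_i}.
$$

The multinomial theorem gives $\sum_{k:y_k>0}y_k^rx_k^{1-r}=\Sigma^T$. There are at most $(T+1)^I$ terms, so one is at least $1$. For that $k$, we have $0<x_k<1$ and $y_k\ge x_k^{1/\kappa'}$.

Build a block whose states are the count vectors with sum at most $T$. A vector with sum below $T$ increments coordinate $i$ with nominal probability $q_i$. Vectors with sum $T$ are absorbing, except for $k$, which is the exit.

Join $j$ blocks by identifying each exit with the next block's zero vector. Start at the first zero vector, and make the last exit the absorbing target. Using $p$ in every row shows that $x\le x_k^j$. Using $p'$ shows that $y\ge y_k^j$.

Choose the least $j$ with $x_k^j\le\bar x$. Then $j=O(\log(1/\bar x))$ and $y\ge(x_k\bar x)^{1/\kappa'}$. ∎

### C.3 Proof of Theorem 1

Use Lemmas 8 and 9 with $\lambda=1/10$, so that $\Gamma=0.3\,\beta yH$.

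*Part 1.* Take $\beta=1$ and $\bar x=(4\varepsilon/(cH))^{\kappa'}$. Then $\Gamma\ge1.2\,\varepsilon$ and $h=\Theta(\xi\varepsilon^{\kappa'})$. Apply Lemma 7.

*Part 2.* Take $\beta=1$ and $\bar x=\lambda^2\gamma p_0\delta/\xi$. Then $H\lambda\gamma\Delta_h\le H\lambda\gamma h=\delta$. By (4), a policy meeting the threshold $b_1-\delta$ in $\mathcal M^+$ is feasible in $\mathcal M^-$. Thus $\operatorname{Price}(\delta)\ge\Gamma=\Omega((\delta/\xi)^{1/\kappa'})$ in $\mathcal M^+$.

*Part 3.* Apply Lemma 9 with parameter $\mu_{\min}$. Mix the start distribution with the uniform distribution on $Z$, giving the latter weight $2|Z|\mu_{\min}\le1/2$. The new network satisfies

$$
x\le\bar x:=3|Z|\mu_{\min},\qquad y\ge\tfrac c2\mu_{\min}^{1/\kappa'}.
$$

Apply Lemma 8 with $\beta=8\varepsilon/(cH\mu_{\min}^{1/\kappa'})\le1$. The resulting pair has $\mu\ge\mu_{\min}$, $\Gamma\ge1.2\,\varepsilon$, and

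$$
h=O\big(\xi\varepsilon\mu_{\min}^{1-1/\kappa'}\log(1/\mu_{\min})\big).
$$

Lemma 7 completes the proof. ∎

### C.4 Proof of Theorem 2

Choose $0<\omega'<\omega$ and $0<\lambda\le1/10$ such that

$$
(1-7\lambda)\frac{\gamma\omega'H}{1-\gamma+\gamma\omega'}>\varepsilon,
$$

and set $\xi=\lambda^2\gamma H$.

For every small $\bar x>0$, Definition 1 supplies $q,p,p',E$ with $p(E)\le\bar x/H$ and $p'(E)\ge\omega'$. The row $(q(E),1-q(E))$ is admissible. By Jensen's inequality, its ball contains $(p(E),1-p(E))$ and $(p'(E),1-p'(E))$.

Use a two-state network whose start state moves to $z$ with nominal probability $q(E)$ and otherwise stays in place. An actual transition probability $t$ gives $\mathbb E\gamma^{T_z}=\gamma t/(1-\gamma+\gamma t)$. Hence $x\le\bar x$ and $y\ge\gamma\omega'/(1-\gamma+\gamma\omega')$.

Lemma 8 with $\beta=1$ gives a seven-state pair with gap greater than $\varepsilon$. As $\bar x\to0$, we have $h\to0$, and Lemma 7 excludes every finite budget. ∎

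### C.5 Proof of Theorem 3

Use the coin, a state $u$, and absorbing states $v,z,w$, with uniform $\mu$. At $u$, action $a_0$ leads to $v$. Action $a_1$ has the fair nominal row on $(z,w)$, so its probability of reaching $z$ ranges over $[p_0,1-p_0]$. Put

$$
\varphi_1=\gamma(1-p_0),\qquad \varphi_2=\gamma p_0,\qquad \psi_n=\gamma(2+\varphi_n)/4.
$$

Let $c_0=1$ on $z,w$ and $c_0=0$ elsewhere. For $n=1,2$, let $c_n=\frac12+\frac14g_n$, where the nonzero values of $g_n$ are:

| | $(z,a_1)$ | $w$ | $v$ | $o_+$ |
|---|---|---|---|---|
| $g_1$ | $-1$ | $-1$ | $-p_0-\psi_1/\gamma$ | $-1$ |
| $g_2$ | $1$ | $1$ | $1-p_0+\psi_2/\gamma$ | $0$ |

Since $|g_n|\le2$, the costs lie in $[0,1]$.

Write $\eta=\pi(z,a_1)$ and $\sigma=\pi(u,a_1)$. Let $b_n$ be the return of $\eta=\sigma=0$ in $\mathcal M^+$. A worst-case probability of moving to $z$ is $1-p_0$ for $c_1$ and $p_0$ for $c_2$. In $\mathcal M^+$, therefore,

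$$
J_0=\frac H7(2+\gamma\sigma),\qquad J_n-b_n=\frac H{28}F_n,
$$

$$
F_1=\psi_1\sigma-(1+\varphi_1\sigma)\eta,\qquad
F_2=(1+\varphi_2\sigma)\eta-\psi_2\sigma.
$$

In $\mathcal M^-$, the only change is that $J_1$ increases by $\gamma H\Delta_h/28$. Expanding gives

$$
(1+\varphi_2\sigma)F_1+(1+\varphi_1\sigma)F_2=\frac{\gamma^2(1-2p_0)}4\,\sigma(1-2\sigma). \tag{5}
$$

At $\sigma=1$ and $\eta=(\psi_1+\psi_2)/(2+\gamma)\in[0,1]$,

$$
F_1=F_2=-\frac{\gamma^2(1-2p_0)}{4(2+\gamma)}\le-\frac{\gamma^2(1-2p_0)}{12}.
$$

Both instances thus have slack $\xi$ whenever $h\le\gamma(1-2p_0)/24$.

In $\mathcal M^+$, the policy $\eta=\sigma=0$ is feasible and optimal. If $F_1<0$ and $F_2\le0$, then (5) forces $\sigma>1/2$, which costs more than $\gamma H/14$. These inequalities hold for every policy feasible in $\mathcal M^-$, and for every policy feasible in $\mathcal M^+$ after a positive tightening. This proves the price bound. Lemma 7 with $h\to0$ proves the learning bound. ∎

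## Appendix D. Missing Proofs

### D.1 Proof of Lemma 1

For $P\in\mathcal U$, let $\bar d_P=(1-\theta)d^\pi_P+\theta d^{\pi'}_P$. Let $V^{\pi_\eta}$ be the robust value for $c_1$. Define

$$
X(P)=\{\eta\in[0,1]^S:\ \bar d_P(s)\eta(s)=\theta d^{\pi'}_P(s)\ \text{for all }s\},
$$

$$
Y(\eta)=\times_{s,a}\operatorname*{arg\,max}_{p\in\mathcal U_{s,a}}\langle p,V^{\pi_\eta}\rangle.
$$

Both sets are convex. The first is nonempty because $0\le\theta d^{\pi'}_P\le\bar d_P$, and the second by compactness.

Occupancy measures are continuous in $P$. The value $V^{\pi_\eta}$ is continuous in $\eta$, being a maximum of jointly continuous functions over a compact set. Hence $(\eta,P)\mapsto X(P)\times Y(\eta)$ has a closed graph, and Lemma 5 gives a fixed point $(\eta,P)$.

Since $\eta\in X(P)$,

$$
\bar d_P(s)\pi_\eta(s,a)=(1-\theta)d^\pi_P(s)\pi(s,a)+\theta d^{\pi'}_P(s)\pi'(s,a). \tag{6}
$$

Combining the flow equations of $\pi$ and $\pi'$ now gives

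$$
\bar d_P(s')=(1-\gamma)\mu(s')+\gamma\sum_{s,a}\bar d_P(s)\pi_\eta(s,a)P(s'\mid s,a).
$$

The unique solution of this equation is $d^{\pi_\eta}_P$. This proves the claimed identity.

Since $P\in Y(\eta)$, Lemma 4 and (6) give

$$
J_1(\pi_\eta)=J_{1,P}(\pi_\eta)=(1-\theta)J_{1,P}(\pi)+\theta J_{1,P}(\pi')\le(1-\theta)J_1(\pi)+\theta J_1(\pi').\qquad∎
$$

### D.2 Proof of Lemma 2

*Part 1.* Take $r>1$ with $\gamma M(r)\le1$. Each row of $P'$ is then absolutely continuous with respect to the corresponding row of $P$. The likelihood ratio of the history up to time $t$ is

$$
L_t=\prod_{j<t}\frac{P'(s_{j+1}\mid s_j,a_j)}{P(s_{j+1}\mid s_j,a_j)}.
$$

Under $P$, the process $\gamma^tL_t^r$ is a nonnegative supermartingale starting at $1$. Optional stopping gives $\mathbb E_P[\gamma^\tau L_\tau^r;\tau<\infty]\le1$. By Hölder's inequality,

$$
y=\mathbb E_P[\gamma^\tau L_\tau;\tau<\infty]
\le\mathbb E_P[\gamma^\tau L_\tau^r;\tau<\infty]^{1/r}\,x^{1-1/r}
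\le x^{1-1/r}.
$$

Let $r$ tend to $r^\star$ through such values.

*Part 2.* Call a transition exceptional if $P'(s'\mid s,a)>KP(s'\mid s,a)$. In each row, the exceptional successors have $P$-probability at most $1/K$, and hence $P'$-probability at most $\omega_K$.

Let $\zeta\ge1$ be the arrival time of the first exceptional transition. Under $P'$, it stochastically dominates a geometric variable with parameter $\omega_K$. Therefore

$$
\mathbb E_{P'}[\gamma^\tau;\tau\ge\zeta]\le\mathbb E_{P'}\gamma^\zeta\le\frac{\gamma\omega_K}{1-\gamma+\gamma\omega_K}.
$$

The event $\tau>T$ contributes at most $\gamma^T$. On the remaining event, $\tau<\zeta$ and $\tau\le T$, every stopped history is at most $K^T$ times as likely under $P'$ as under $P$. This event contributes at most $K^Tx$. ∎

### D.3 Proof of Theorem 4

Apply Lemma 1 to an optimal policy $\pi$, a Slater policy $\pi'$, and $\theta=\delta/\xi$. Then $J_1(\pi_\eta)\le b_1-\delta$.

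Implement $\pi_\eta$ by tossing a coin with bias $\eta(s_t)$ at each step and using $\pi'$ on heads. Let $\tau$ be the time of the first head. For the kernel $P$ of Lemma 1,

$$
\mathbb E_P\gamma^\tau\le\sum_t\gamma^t\,\mathbb E_P\eta(s_t)=H\langle d^{\pi_\eta}_P,\eta\rangle=H\theta. \tag{7}
$$

Let $P'$ be worst-case for the objective of $\pi_\eta$. Couple runs of $\pi_\eta$ and $\pi$ under $P'$ so that they agree before $\tau$. Their discounted costs differ by at most $H\gamma^\tau$. Since $J_{0,P'}(\pi)\le J^\star(b)$,

$$
\operatorname{Price}(\delta)\le H\,\mathbb E_{P'}\gamma^\tau. \tag{8}
$$

Part 1 follows from (7), (8) and Lemma 2(1), and is trivial when $\kappa=\infty$. For part 2, use Lemma 2(2), first letting $\theta\to0$ and then letting $K,T\to\infty$.

For part 3, we have $d^{\pi_\eta}_P\ge\mu_{\min}/H$. Lemma 1 therefore gives $\eta(s)\le\bar\eta:=H\theta/\mu_{\min}$.

While running $\pi_\eta$, toss additional coins with bias $\eta(s_t)/\bar\eta$, and let $\tau'$ be the time of their first head. As in (7), $\mathbb E_P\gamma^{\tau'}\le H\theta/\bar\eta=\mu_{\min}$. Hence $\mathbb E_{P'}\gamma^{\tau'}\le\mu_{\min}^{1/\kappa}$, by Lemma 2(1), or trivially if $\kappa=\infty$.

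The discounted number of additional heads is at most $H\gamma^{\tau'}$, so

$$
\mathbb E_{P'}\gamma^\tau\le\sum_t\gamma^t\,\mathbb E_{P'}\eta(s_t)
\le\bar\eta H\,\mathbb E_{P'}\gamma^{\tau'}
\le H^2\theta\,\mu_{\min}^{1/\kappa-1}.
$$

Substituting into (8) completes the proof. ∎

### D.4 Proofs of Lemma 3 and Theorem 5

*Proof of Lemma 3.* We first compare balls with nearby centers. Let $q,q'$ be admissible, let $D=\|\sqrt q-\sqrt{q'}\|_2$, and take $p\in B(q)$. Set $w_i=\min\{1,q_i'/q_i\}$, with $w_i=1$ if $q_i=0$. Define

$$
\tilde p_i=q_i'+w_i(p_i-q_i),\qquad W=\sum_i(1-w_i)|p_i-q_i|.
$$

If $q_i'\le q_i$, then $(\tilde p_i,q_i')=w_i(p_i,q_i)$. Otherwise, $(\tilde p_i,q_i')$ is obtained by adding $q_i'-q_i$ to both coordinates of $(p_i,q_i)$. Neither operation increases the divergence term, because $f$ is nonnegative and convex with $f(1)=0$. Thus $\tilde p\ge0$, $\tilde p\ll q'$, and $\tilde p$ satisfies the divergence bound.

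The mass of $\tilde p$ differs from $1$ by at most $W$. Correct it by moving coordinates toward those of $q'$, which cannot increase the divergence. Since $\|q-q'\|_1\le2D$, we obtain $p'\in B(q')$ with

$$
\|p-p'\|_1\le2D+2W.
$$

Under Assumption 3, Cauchy–Schwarz gives

$$
W\le\sqrt{\bar\chi}\Big(\sum_iq_i(1-w_i)^2\Big)^{1/2}\le2\sqrt{\bar\chi}\,D.
$$

If $f(t)/t\to\infty$, splitting the coordinates according to whether $p_i\le Kq_i$ gives, for large $K$,

$$
W\le2KD+\rho\sup_{t>K}\frac t{f(t)}.
$$

By symmetry, the $\ell_1$ Hausdorff distance between the balls is at most $(2+4\sqrt{\bar\chi})D$ in the first case. In the second, it tends to zero uniformly as $D\to0$.

Now draw $m_0$ samples from each row, and choose an admissible distribution closest to the empirical one in the distance $D$. This at most doubles the distance to the true row. Since $D^2\le\mathrm{KL}$, Lemma 6 and a union bound show that, with probability at least $3/4$, all estimated rows are within $\widetilde O(\sqrt{S/m_0})$ of the truth.

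Finally, the Bellman equation shows that kernels whose rows differ by at most $u$ in $\ell_1$ have returns differing by at most $H^2u$, for every policy and cost. Both claims follow. ∎

*Proof of Theorem 5.* Work on the event of Lemma 3. A true optimal policy for the threshold $b_1-3e$ exists because $\delta\le\xi$, and it is feasible for the estimated problem. The returned policy satisfies $\widehat J_1\le b_1-e$, so it is truly feasible. Its objective satisfies

$$
J_0\le J^\star(b_1-3e)+3e=J^\star(b_1)+\operatorname{Price}(\delta)+\delta.
$$

The margins in parts 1 and 3 satisfy $\delta\le\min\{\xi,\varepsilon/2\}$, because $\xi,\varepsilon\le H$. Theorem 4 gives $\operatorname{Price}(\delta)\le\varepsilon/2$ for both. For part 2, Theorem 4(2) supplies a margin, independent of $P^\circ$, with $\operatorname{Price}(\delta)+\delta\le\varepsilon$. Lemma 3 gives the budgets. ∎

### D.5 Proofs for Section 6

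**Likelihood-ratio sets.** Under $q$, the ratios $U=p/q$ and $V=p'/q$ have mean $1$ and lie in $[\Lambda^{-1},\Lambda]$. The function $V^rU^{1-r}$ is convex in each variable. Splitting outcomes so that both variables take only endpoint values, while preserving their means, therefore cannot decrease its expectation.

After splitting, each variable equals $\Lambda$ with probability $1/(1+\Lambda)$. Since $V^r$ is increasing and $U^{1-r}$ is decreasing, the expectation is largest when these two events are disjoint. Hence

$$
M(r)=\frac{\Lambda^{2r-1}+\Lambda^{1-2r}+1-\Lambda^{-1}}{1+\Lambda}.
$$

Solving $\gamma M(r)=1$ gives (2). Assumptions 2 and 3 hold with $p_0=1/(2\Lambda)$ and $\bar\chi\le\Lambda$. ∎

**Contamination sets.** Let $B(q)=\{(1-R)q+Rp:p\text{ any distribution on the states}\}$, where $0<R<1$. Lemma 1 and the proof of Lemma 2(2) apply, with $\omega_K\le R+1/K$. The map $B$ is $1$-Lipschitz in $\ell_1$. The proof of Theorem 5(2) therefore applies with $\omega=R$.

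For the lower bound, use the construction of Lemma 8 with $\alpha=1$ and any $0<h\le\lambda$. Let the network consist of two nominally absorbing states $w,z$, starting at $w$.

The constraint's adversary sends its free mass to $w$, from which the worst-case discounted sum of $g$ is zero. With $\gamma'=\gamma(1-R)$, this gives

$$
b_1-J_1(\pi)=\frac{\lambda\gamma'}{1-\gamma'}\Big(\sigma(\eta-1+2\lambda)-\frac h2\mathbf 1\{\mathcal M^-\}\Big).
$$

Both instances have slack $\lambda^2\gamma'/(1-\gamma')$, and feasibility in $\mathcal M^-$ forces $\eta>1-2\lambda$.

The objective's adversary can send its free mass to $z$. The pair thus has gap $(1-7\lambda)\gamma RH/(1-\gamma+\gamma R)$. Choose $\lambda$ small enough that this exceeds $\varepsilon$, let $h\to0$, and apply Lemma 7. ∎
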